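# What Negative Arrays Remember: Petri Nets in the Weakest Postconditions of Finite-State Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incorrectness Separation Logic (ISL) with arrays keeps freed cells in the heap as negative arrays. We ask how much these cells record about an execution. We study *allocation programs*: finite-state programs that only allocate blocks of constant size and free them, with no loads, stores, tests or arithmetic. If every block is a single cell, their weakest postconditions from the empty heap are Presburger conditions on numbers of cells. With larger blocks, we prove that the sets of vectors which finite automata can count in these postconditions are exactly the sections of Petri net reachability sets. Hoare triples for allocation programs, with regular sets of heap layouts as assertions, are therefore decidable and Ackermann-complete. ISL triples for the same programs, with precondition $\mathsf{emp}$, are decidable for finite postconditions but undecidable for one fixed regular postcondition.

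**Keywords:** Incorrectness Logic · Separation Logic · Array · Weakest Postcondition · Vector Addition Systems

## 1 Introduction

### 1.1 Background

A Hoare triple $\{P\}\ \mathbb C\ \{Q\}$ says that $Q$ contains every state in which $\mathbb C$ can terminate normally from $P$. A triple $[P]\ \mathbb C\ [\mathit{ok}:Q]$ of Incorrectness Logic [21] asserts the opposite inclusion. Both compare $Q$ with the same set of final states, the *weakest postcondition*.

ISL [23] combines Incorrectness Logic with Separation Logic [24]. To obtain a sound frame rule, it changes the meaning of deallocation: a freed cell stays in the heap with the mark $\bot$. Lee and Nakazawa [15] extended ISL to arrays and to the memory blocks of [11], so that freeing a block leaves a *negative array*. They describe the weakest postcondition of a loop by an infinite disjunction, and they note that this syntax is an obstacle to automation.

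No command can distinguish a negative cell from a cell that was never used, so the mark may look like harmless bookkeeping. Consider, however, the following C code.

```c
x = malloc(4); free(x);
y = malloc(2);
```

It can end with a block of two cells between two negative cells, all other cells being untouched. If the two lines are exchanged, this outcome is impossible. The final heap thus records that one particular deallocation came before one particular allocation. A loop can leave unboundedly many such records, and they can overlap.

This raises our question: *if a program does nothing but allocate and free, how complicated can its weakest postcondition be?*

### 1.2 Our Contribution: The Weakest Postconditions of Allocation Programs

An allocation program is a regular expression over allocations of constant size and deallocations, using finitely many local variables. We view the layout of a heap as a word, and call an assertion *regular* if it describes a regular language of layouts. When all blocks have size one, or when freed cells are erased, Parikh's theorem answers the question (Proposition 1). Arrays and negative cells together behave differently.

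- **Characterizing the weakest postconditions (Section 3)**

  Run an allocation program from the empty heap, and let a finite automaton count features of the final layout. The resulting sets of vectors are exactly the sections of reachability sets of vector addition systems (Theorem 1). The main work is the upper bound, since arbitrarily many blocks may have occupied one cell.

- **Deciding Hoare triples (Section 4.1)**

  For allocation programs and regular assertions, validity is Ackermann-complete (Theorem 2).

- **Separating finite from regular ISL postconditions (Sections 4.2 and 4.3)**

  For allocation programs, validity of $[\mathsf{emp}]\ \mathbb C\ [\mathit{ok}:Q]$ is decidable when $Q$ is any finite assertion of [15] (Theorem 3). It is $\Pi^0_1$-complete for one fixed regular $Q$ (Theorem 4).

All lower bounds use a single variable, and each block is either freed immediately or never freed.

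## 2 Allocation Programs and Their Layouts

We use the semantics of [15], but none of its proof rules.

### 2.1 Assertions

Values are natural numbers, locations are positive integers, and $\mathtt{null}$ is $0$. A state $(s,h,B)$ has a store $s$, a finite partial map $h$ from locations to $\mathbb N\cup\{\bot\}$, and a finite set $B$ of disjoint nonempty intervals $[u,v)$, called *blocks*. A cell $l$ is *allocated* if $h(l)\in\mathbb N$, *negative* if $h(l)=\bot$, and *touched* in either case. Programs act on *exact* states, whose allocated cells are precisely $\bigcup B$. All states below are exact, including those in the definition of validity.

Terms are sums of variables, numerals and block terms $b(t)$, $e(t)$, where $t$ contains no block term. If $t$ lies in the block $[u,v)$, then $b(t)=u$ and $e(t)=v$. If it lies in no block, both are $0$.

A *symbolic heap* is a separating conjunction of comparisons between terms and of spatial atoms $\mathsf{emp}$, $t\mapsto t'$, $\mathsf{arr}(t,t')$ and $\overline{\mathsf{arr}}(t,t')$. The last two describe a nonempty interval $[t,t')$ of allocated and of negative cells, respectively. The spatial atoms must partition the touched cells. An *assertion* is a countable disjunction of existentially quantified symbolic heaps. It is *finite* if the disjunction is finite.

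**Definition 1 (Layouts).** Write $\langle k\rangle=\mathsf H\mathsf T^{k-1}$ for $k\ge1$. A *layout* is a concatenation of words $\langle k\rangle$, $\bot$ and $\square$. Its $l$-th letter describes cell $l$: the factors $\langle k\rangle$ are the blocks, $\bot$ is a negative cell, and $\square$ is an untouched cell. Cells beyond the end of the word are untouched.

The layout of a state is unique up to trailing $\square$. For a set $R$ of layouts, $R^\square$ denotes its closure under adding and removing trailing $\square$.

The states with layout $w$ are defined by a symbolic heap $\psi_w$. It contains $\mathsf{arr}(u,v)*b(u)\approx u*e(u)\approx v$ for each block $[u,v)$, and $\overline{\mathsf{arr}}(l,l+1)$ for each negative cell $l$.

**Definition 2 (Regular assertions).** A *regular assertion* is $Q_R=\bigvee_{w\in R}\psi_w$, where $R$ is a set of layouts given by a finite automaton.

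### 2.2 Program Language

The command $x:=\mathtt{alloc}(k)$ chooses any interval of $k$ cells that meets no current block. It makes this interval a block with arbitrary contents and assigns its first address to $x$. The command $\mathtt{free}(x)$ fails unless $x$ is the first address of a block. In that case it removes the block and makes its cells negative. We abbreviate $\mathtt{free}(x);x:=\mathtt{null}$ by $\mathsf{del}(x)$.

**Definition 3 (Allocation programs).** An *allocation program* has the form
$$\mathtt{local}\ x_1,\dots,x_r\ \mathtt{in}\ (x_1:=\mathtt{null};\dots;x_r:=\mathtt{null};\ \mathbb D),$$
where $r\ge1$ and, with $k\ge1$ ranging over numerals,
$$\mathbb D::=\mathtt{skip}\mid\mathtt{error}()\mid x_i:=\mathtt{alloc}(k)\mid\mathsf{del}(x_i)\mid\mathbb D;\mathbb D\mid\mathbb D+\mathbb D\mid\mathbb D^\star .$$
The program is *simple* if $r=1$ and its heap commands occur only in the forms
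$$\mathsf{leak}(k)\ =\ x_1:=\mathtt{alloc}(k),\qquad\mathsf{tmp}(k)\ =\ x_1:=\mathtt{alloc}(k);\mathsf{del}(x_1).$$

Here $+$ is nondeterministic choice and $\star$ is iteration. Throughout, $\mathbb C$ is an allocation program with $r$ variables, and $K\ge1$ bounds its block sizes.

The weakest postcondition $\mathrm{WPO}[\![P,\mathbb C,\mathit{ok}]\!]$ is the set of states in which $\mathbb C$ can terminate normally from a model of $P$. The triple $\{P\}\ \mathbb C\ \{Q\}$ is *valid* if every state in this set satisfies $Q$. The triple $[P]\ \mathbb C\ [\mathit{ok}:Q]$ is *valid* if every model of $Q$ is in this set.

### 2.3 Placements

Read $\mathbb D$ as a regular expression over allocations and $\mathsf{del}$ commands, with $\mathtt{skip}$ as the empty word and $\mathtt{error}()$ as the empty language. A word of this language is a *history* if, before each $\mathsf{del}(x)$, the most recent command on $x$ exists and is an allocation. The histories form a regular language.

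Each allocation in a history is an *item*, and its position is the item's *birth*. The item is *transient* if the next command on its variable is a $\mathsf{del}$, whose position is the item's *death*. Otherwise it is *permanent*. Its *lifetime* is $[\text{birth},\text{death}]$ or $[\text{birth},\infty)$, respectively. At most $r$ transient items are alive at any time.

**Definition 4 (Placements).** A *placement* of a history gives each item an interval of locations of the item's size, so that items with intersecting lifetimes have disjoint intervals. It *produces* the layout $w$ if the intervals of the permanent items are the blocks of $w$, and the union of all intervals is the set of touched cells of $w$. We write $L(\mathbb C)$ for the set of layouts produced by placements of histories of $\mathbb C$.

**Lemma 1.** *A state belongs to $\mathrm{WPO}[\![\mathsf{emp},\mathbb C,\mathit{ok}]\!]$ if and only if its layout belongs to $L(\mathbb C)$.*

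*Proof.* Each variable holds either $\mathtt{null}$ or the first address of a block that no other variable holds. Hence the normal executions follow histories, and the choices available to $\mathtt{alloc}$ are exactly the placements. The final store is arbitrary because all variables are local. The contents are arbitrary because nothing is written. ∎

**Lemma 2.** *Let $R_0$ and $R$ be regular sets of layouts.*

1. *$[\mathsf{emp}]\ \mathbb C\ [\mathit{ok}:Q_R]$ is valid if and only if $R\subseteq L(\mathbb C)$.*
2. *One can compute in elementary time a regular $R'$ such that $\{Q_{R_0}\}\ \mathbb C\ \{Q_R\}$ is valid if and only if $L(\mathbb C)\cap R'=\emptyset$.*

*Proof.* The first claim follows from Lemma 1. For the second, the program never frees an initial block. Its executions from a layout $u$ are therefore the placements that avoid the blocks of $u$. Suppose such a placement produces $w$, and pad $u$ and $w$ to the same length. The final layout has the letter of $w$ wherever that letter is not $\square$, and the letter of $u$ elsewhere.

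Let $R'$ contain $w$ if there is $u\in R_0^\square$ of the same length such that $w$ touches no block of $u$ and this final layout is outside $R^\square$. A finite automaton can guess $u$ letter by letter. ∎

The following baseline shows that our lower bounds need both arrays and negative cells.

**Proposition 1.** *Suppose that all block sizes are $1$, or that $\mathtt{free}$ is redefined to erase its cells. Then the final layouts from $\mathsf{emp}$ are given by a computable Presburger condition on the number of negative cells and the numbers of blocks of each size. Hoare and ISL triples with precondition $\mathsf{emp}$ and a regular postcondition are decidable in elementary time.*

*Proof.* If cells are erased, transient items can be placed out of the way and leave no trace. A history then yields every arrangement of its permanent blocks, and Parikh's theorem [22] applies.

Suppose all sizes are $1$. Consider a history with $t$ items, $p$ of them permanent, and let $\mu$ be the largest number alive together. A placement is a proper colouring of the interval graph of lifetimes, and it can use any number of colours from $\mu$ to $t$. So a layout with $p$ unit blocks and $n$ negative cells is produced exactly when $\mu\le p+n\le t$.

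The difference between the peak so far and the current number of live items stays in $[0,r]$. A finite automaton can therefore recognize the allocations that raise the peak. By Parikh's theorem, the set of triples $(p,\mu,t)$ is semilinear.

In both cases, validity amounts to comparing a semilinear set with the corresponding counts for $R$, or for the complement of $R^\square$. Blocks longer than $K$ are counted together. ∎

### 2.4 Vector Addition Systems

A *vector addition system with states* (VASS), equivalent to a Petri net, is a finite automaton whose transitions add integer vectors to counters that must stay nonnegative. Divide its counters into $d$ *output* counters and some *auxiliary* counters. The associated *section* is the set of $v\in\mathbb N^d$ such that some run from the initial state with zero counters reaches the final state with output $v$ and zero auxiliary counters.

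We use two known results.

- **(V1)** Nonemptiness of a section, which is the VASS reachability problem, is Ackermann-complete [5, 17, 18].
- **(V2)** It is decidable whether a given Presburger set is included in a given reachability set, and hence in a given section [16]. See also [8, Section 1].

**Definition 5 (Counting automata).** A *counting automaton* $\mathcal A$ is a nondeterministic finite automaton whose transitions also carry vectors in $\mathbb N^d$. For a language $L$, the set $\mathcal A(L)$ consists of the sums of these vectors along accepting paths that read words of $L$.

## 3 Weakest Postconditions and Vector Addition Systems

### 3.1 From Counters to Negative Arrays

An increment will leave a negative array, and a decrement will put a block inside one.

**Proposition 2.** *From a VASS with section $X$, one can compute in elementary time a simple program $\mathbb C$ and a counting automaton $\mathcal A$ such that $\mathcal A(L(\mathbb C))=X$.*

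*Proof.* We may assume that each transition changes at most one counter, by $\pm1$. We may also assume that output counters are never decremented: add fresh ones, and a final phase that moves the old ones into them. Number the counters $2,3,\dots$, and translate transitions as follows.

| Transition | Command |
|---|---|
| increment auxiliary counter $k$ | $\mathsf{tmp}(k+2);\mathsf{leak}(1)$ |
| decrement auxiliary counter $k$ | $\mathsf{leak}(k)$ |
| increment output counter $k$ | $\mathsf{leak}(k)$ |
| change no counter | $\mathtt{skip}$ |

Kleene's theorem gives a simple program $\mathbb C$ whose histories are the translations of the paths from the initial to the final state. Let $\mathcal A$ accept the set $R$ of all concatenations of the words
$$\langle1\rangle\,\square\,\bot\langle k\rangle\bot\,\square\quad(k\text{ auxiliary}),\qquad\qquad\langle k\rangle\,\square\quad(k\text{ output}),$$
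and let it count the blocks of size $k$ for each output counter $k$.

A path is a run ending with zero auxiliary counters exactly when the increments and decrements of each auxiliary counter can be paired off, with the increment first in each pair. Given such a pairing, place the items of each pair on their own copy of the first word, and the output blocks on copies of the second. This produces a layout in $R$.

Conversely, suppose that a placement produces $w\in R$. There are as many transient items as unit blocks, and hence as many as factors $\bot\langle k\rangle\bot$. Each such factor is a maximal interval of touched cells and must contain a transient item. It therefore contains exactly one. That item covers both ends, so it has size $k+2$, and it dies before the block $\langle k\rangle$ is born. This gives the required pairing.

In both directions, $\mathcal A$ computes the output of the run. ∎

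For example, the non-semilinear set $\{(m,n)\mid n\le2^m\}$ is a section [12], so it arises in this way.

### 3.2 Confining the Spare Items

For the converse, the first difficulty is that the pattern of overlaps in a placement can be arbitrarily dense. We show that it can be made sparse outside a bounded set of cells.

Given a placement, choose an inclusion-minimal set of transient items that covers all negative cells of the produced layout. Call its members *essential* and the other transient items *spare*. By minimality, each essential item has a *private* cell: a negative cell that lies in no other essential item.

**Lemma 3 (Confinement).** *There is a computable bound $\zeta=r\,(2K)^{O(K)}$ with the following property. In any placement, the spare items can be moved so that the result is a placement producing the same layout, and the spare items together cover at most $\zeta$ cells.*

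The proof is in Appendix A.

### 3.3 Lines of Processes

The second difficulty is that the program constrains items in order of time, while $\mathcal A$ reads them in order of address. A VASS can follow both orders if neighbours in space interact only once.

Fix a finite alphabet $\Gamma$ of *events*. A *process* is a word over $\Gamma\cup\{\triangleleft,\triangleright\}$ with exactly one occurrence of each *marker* $\triangleleft$, $\triangleright$. A *line* is a sequence $u_1,\dots,u_n$ of processes.

In a line, identify the $\triangleright$ of $u_l$ with the $\triangleleft$ of $u_{l+1}$, and call this a *rendezvous*. The orders of the processes then generate a partial order $\prec$, because the underlying undirected graph is a tree. For the same reason, whether an event of $u_l$ precedes one of $u_{l'}$ depends only on these two processes and those between them. A *schedule* is a linear extension of $\prec$. Its *trace* is the word over $\Gamma$ obtained by dropping the markers.

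**Lemma 4.** *Let $\mathcal B$ be a counting automaton over a finite set of processes, and let $\mathcal M$ be a finite automaton over $\Gamma$. Let $\Lambda$ be the set of lines having a trace accepted by $\mathcal M$. Then $\mathcal B(\Lambda)$ is the section of a VASS computable in elementary time.*

*Proof.* The control of the VASS simulates $\mathcal M$. Its auxiliary counters count tokens of finitely many kinds.

- A *fragment* $(q,U,q')$ stands for a path of $\mathcal B$ from $q$ to $q'$ whose inner rendezvous have all happened. The set $U$ holds the unexecuted suffixes of its processes that still contain a marker. There are at most two, belonging to the first and last process.
- A *remainder* is a nonempty unexecuted suffix that contains no marker.

The VASS first chooses an initial state $q_0$ and a final state $q_f$ of $\mathcal B$. It creates two boundary fragments $(\vdash,\{\triangleright\},q_0)$ and $(q_f,\{\triangleleft\},\dashv)$, where $\vdash$ and $\dashv$ are new symbols. It then repeats the following moves, always removing old tokens before adding new ones.

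1. *Create.* For a transition of $\mathcal B$ from $q$ to $q'$ reading $u$, add $(q,\{u\},q')$, and add the transition's vector to the output.
2. *Execute.* Delete a leading event from a word in some token, and let $\mathcal M$ read it. Discard a remainder that becomes empty.
3. *Join.* Remove fragments $(q,U,q')$ and $(q',U',q'')$ such that a word of $U$ begins with $\triangleright$ and a word of $U'$ begins with $\triangleleft$. Delete these two markers. Put the words that still have a marker into a fragment from $q$ to $q''$. Turn the other nonempty words into remainders.

When $\mathcal M$ is in an accepting state, the VASS may remove $(\vdash,\emptyset,\dashv)$ and enter its final state.

Given an accepting path of $\mathcal B$ and a suitable schedule, create all its fragments and follow the schedule. This run ends with no tokens.

Conversely, follow the individual tokens in a run that ends with none. A join removes two tokens, so it concatenates two different paths and never closes a cycle. At the end, all created transitions form one path from $q_0$ to $q_f$, and every process has been executed completely and in order. The order of the execute and join moves is a schedule whose trace $\mathcal M$ accepts. ∎

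### 3.4 Plans

We now describe placements by lines. The cells used by spare items receive names, which the finite control can track. Fix a set of names $N\subseteq\{1,\dots,2\zeta\}$. The events are
$$\mathsf{keep}(k,Y),\qquad\mathsf{open}(x,k,Y),\qquad\mathsf{close}(x),$$
for $k\le K$, $Y\subseteq N$ and program variables $x$.

**Definition 6 (Plans).** An *$N$-plan* for a layout $w$ of length $n$ consists of the following.

1. An injection $\nu$ from $N$ to the touched cells, with $\nu(j+1)=\nu(j)+1$ whenever $j,j+1\in N$.
2. For each cell $l\le n$, a group $G_l$ of at most $K$ *pieces*. A piece has a nonempty interval $I\subseteq[l-2K,l+2K]$ of length at most $K$. It is either *permanent*, with the event $\mathsf{keep}(|I|,\nu^{-1}I)$, or *transient*, with events $\mathsf{open}(x,|I|,\nu^{-1}I)$ and $\mathsf{close}(x)$ for some $x$.
3. For each $l$, a process $u_l$ that orders the events of $G_l$ and the two markers. The $\mathsf{open}$ of each transient piece comes before its $\mathsf{close}$.

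Two conditions must hold.

- **(a)** The permanent pieces are the blocks of $w$, each occurring once. The union of all pieces is the set of touched cells.
- **(b)** If two pieces intersect, then one is transient and its $\mathsf{close}$ precedes, under $\prec$, the first event of the other.

Write a plan with one letter per cell, giving intervals relative to that cell. The alphabet is finite. Apart from requiring that $w$ be a layout and that each name occur once, every condition can be checked in a window of width $O(K)$. In particular, intersecting pieces belong to groups at distance at most $4K$. Thus the $N$-plans form a regular language.

**Definition 7 (Monitor).** The finite automaton $\mathcal M_N$ guesses a history of $\mathbb C$, and classifies each item as permanent, essential or spare. For an item of size $k$ held in $x$, it acts as follows.

- If the item is permanent, it reads some $\mathsf{keep}(k,Y)$ at the birth.
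- If the item is essential, it reads some $\mathsf{open}(x,k,Y)$ at the birth and $\mathsf{close}(x)$ at the death.
- If the item is spare, it reads nothing, and guesses a set $Y\subseteq N$ of $k$ consecutive numbers.

It checks that exactly the items classified as permanent are never freed. It also checks that items alive together have disjoint sets $Y$. For this it stores the class and set of the item in each variable, and the union of the sets of all live items.

**Lemma 5.** *A layout $w$ is in $L(\mathbb C)$ if and only if, for some $N$, it has an $N$-plan whose line has a trace accepted by $\mathcal M_N$.*

The proof, which uses Lemma 3, is in Appendix B.

**Theorem 1 (Characterization).** *The sets $\mathcal A(L(\mathbb C))$, for allocation programs $\mathbb C$ and counting automata $\mathcal A$, are exactly the sections of VASS. Both translations take elementary time, and simple programs already give every section.*

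*Proof.* One direction is Proposition 2. For the other, fix $N$. Take the product of the automaton for $N$-plans with $\mathcal A$, which reads the layout component, and relabel each transition by its process. Apply Lemma 4 to this counting automaton and $\mathcal M_N$. By Lemma 5, the union of the resulting sections over all $N$ is $\mathcal A(L(\mathbb C))$. A finite union of sections is a section. Since $\zeta$ is elementary in the input, so is the whole construction. ∎

## 4 Validity of Triples

### 4.1 Hoare Triples

**Theorem 2.** *Validity of $\{P\}\ \mathbb C\ \{Q\}$, for allocation programs $\mathbb C$ and regular assertions $P,Q$, is decidable and Ackermann-complete. Hardness holds for simple programs and $P=\mathsf{emp}$.*

*Proof.* By Lemma 2, validity is emptiness of $L(\mathbb C)\cap R'$. Theorem 1 reduces this to emptiness of a section.

Conversely, take $\mathbb C$ and $R$ from Proposition 2, and let $Q$ describe the layouts outside $R^\square$. Then $\{\mathsf{emp}\}\ \mathbb C\ \{Q\}$ is valid exactly when the given section is empty. Both bounds follow from (V1). ∎

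### 4.2 ISL Triples with Finite Postconditions

**Theorem 3.** *Validity of $[\mathsf{emp}]\ \mathbb C\ [\mathit{ok}:Q]$ is decidable for allocation programs $\mathbb C$ and finite assertions $Q$. The assertion may use arithmetic, existential quantifiers, points-to atoms and block terms.*

*Proof.* By Lemma 1, stores and contents are irrelevant. It suffices to decide, for a quantifier-free symbolic heap $\psi$, whether the layout of every model of $\psi$ is in $L(\mathbb C)$. Let $m\ge1$ bound both the number of spatial atoms and the number of block terms of $\psi$.

In a model, call a block *observed* if it contains the value of the argument of a block term. At most $m$ blocks are observed, and the other allocated cells form at most $2m$ maximal intervals. Merging each of these intervals into one block changes the value of no term. This gives a model with the same heap and at most $3m$ blocks.

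If the original model has more than $3mK$ blocks, the new one has a block longer than $K$, so its layout is outside $L(\mathbb C)$. Hence, if there is a counterexample, there is one with at most $3mK$ blocks. Its layout has the form
$$a_1^{n_1}\cdots a_d^{n_d},\qquad a_i\in\{\mathsf H,\mathsf T,\bot,\square\},\quad d\le6mK+2m.$$

Fix one of the finitely many sequences $a_1,\dots,a_d$. Let $S$ be the set of exponent vectors for which this word is the layout of a model of $\psi$. The letter at a cell and the functions $b,e$ are Presburger-definable from the exponents. Membership in $S$ says that the word is a layout and that, for some store, the comparisons hold and the spatial atoms partition the touched cells into intervals of the right kinds. Contents can then always be chosen to satisfy the points-to atoms. So $S$ is effectively Presburger.

Let $\mathcal A$ read $a_1^*\cdots a_d^*$ and count the $d$ exponents. We must test $S\subseteq\mathcal A(L(\mathbb C))$, which is decidable by Theorem 1 and (V2). ∎

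### 4.3 ISL Triples with a Regular Postcondition

Fix a $\Sigma^0_1$-complete set $U\subseteq\mathbb N$. By Matiyasevich's theorem [20], $U$ is Diophantine. Name the subterms of a defining equation and eliminate products by $2ab+a^2+b^2=(a+b)^2$. This gives a fixed $m\ge1$ and systems $S_u(\vec y,\vec z)$ of linear equations, computable from $u$, such that
$$u\in U\iff S_u\text{ has a solution in }\mathbb N^{2m}\text{ with }z_f=y_f^2\text{ for }f=1,\dots,m.\tag{1}$$

We represent $y_f^2$ by $y_f$ regions of memory, each having $y_f$ repetitions of a pattern. The program will produce exactly those candidate layouts that fail to represent a solution.

**The postcondition.** For positive numbers $\rho_1,\dots,\rho_n$, define
$$\mathsf{comb}(\rho_1,\dots,\rho_n)=\bot\,\langle\rho_1+\rho_2\rangle\,\bot\,\langle\rho_2+\rho_3\rangle\cdots\langle\rho_{n-1}+\rho_n\rangle\,\bot .$$
Its $i$-th negative cell is a *tooth* of *radius* $\rho_i$. Put
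$$M=5m,\qquad p_f=M+2f,\qquad q_f=p_f+1,\qquad\rho=2M.$$
Then $M<p_f<q_f<\rho$, and the $5m$ numbers $2p_f$, $p_f+q_f$, $2q_f$, $\rho+p_f$, $\rho+q_f$ are distinct. The *$f$-comb of order* $\ell\ge0$ is
$$W_{f,\ell}=\mathsf{comb}\bigl(\rho,\ (p_f,p_f,q_f,q_f)^\ell,\ p_f,p_f,q_f,\rho\bigr).$$
It has $4\ell+5$ teeth. Let $R_*$ be the regular set of all concatenations of words $W_{f,\ell}\,\square$. It does not depend on $u$.

For $w\in R_*$, let $y_f$ be the number of $f$-combs and $z_f$ the sum of their orders. Call $w$ a *solution* if $S_u(\vec y,\vec z)$ holds and, for each $f$, every $f$-comb has order $y_f$. By (1), a solution exists if and only if $u\in U$.

**The program.** Let $\mathsf{use}(k)=\mathsf{tmp}(k+2);\mathsf{leak}(k)$. This command can produce a block together with the tooth on each side. Writing $p,q$ for $p_f,q_f$, define
$$
\begin{aligned}
\mathbb A_f&=\mathsf{tmp}(1);\ \mathsf{leak}(\rho+p);\ \mathsf{use}(2p);\ \mathsf{leak}(p+q);\ \mathsf{use}(\rho+q),\\
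\mathbb A'_f&=\mathsf{use}(2p);\ \mathsf{leak}(p+q);\ \mathsf{use}(2q);\ \mathsf{leak}(p+q),\\
\mathbb B_f&=\mathsf{tmp}(1);\ \mathsf{use}(\rho+p);\ \mathsf{leak}(2p);\ \mathsf{use}(p+q);\ \mathsf{leak}(\rho+q),\\
\mathbb B'_f&=\mathsf{leak}(2p);\ \mathsf{use}(p+q);\ \mathsf{leak}(2q);\ \mathsf{use}(p+q).
\end{aligned}
$$
These correspond to two ways of covering the teeth of $W_{f,\ell}$.

- The *left covering* covers the first tooth alone and the others in consecutive pairs. One $\mathbb A_f$ and $\ell$ copies of $\mathbb A'_f$ produce the comb in this way.
- The *right covering* covers the last tooth alone and the others in consecutive pairs. One $\mathbb B_f$ and $\ell$ copies of $\mathbb B'_f$ produce the comb in this way.

The copies may run in any order, because the only overlaps are between the two items of one $\mathsf{use}$.

Let $\alpha_f,\alpha'_f,\beta_f,\beta'_f$ count the executions of $\mathbb A_f,\mathbb A'_f,\mathbb B_f,\mathbb B'_f$. Consider the Presburger condition
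$$\neg S_u(\vec\alpha+\vec\beta,\ \vec\alpha'+\vec\beta')\ \ \lor\ \ \bigvee_f\bigl(\beta_f=1\ \land\ \beta'_f\ne\alpha_f+\beta_f\bigr).\tag{2}$$
It defines an effectively semilinear set [7]. A linear set $v_0+\mathbb Nv_1+\dots+\mathbb Nv_j$ is the set of counts of $\mathbb D_0;\mathbb D_1^\star;\dots;\mathbb D_j^\star$, where $\mathbb D_i$ is any sequence with counts $v_i$. Taking a sum of such expressions gives a simple program $\mathbb C_u$ whose possible counts are exactly those satisfying (2).

**Lemma 6.** *A layout $w\in R_*$ belongs to $L(\mathbb C_u)$ if and only if it is not a solution.*

*Proof.* Suppose $w$ is not a solution. If $S_u(\vec y,\vec z)$ fails, use the left covering everywhere. Otherwise some $f$-comb has order different from $y_f$. Use the right covering for it and the left covering elsewhere. In both cases the counts satisfy (2), so $w\in L(\mathbb C_u)$.

Conversely, take any placement of a history of $\mathbb C_u$ that produces $w$. Counting blocks of sizes $\rho+p_f$ and $2q_f$ gives
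$$y_f=\alpha_f+\beta_f,\qquad z_f=\alpha'_f+\beta'_f.\tag{3}$$
We show that every comb has its left or right covering.

*Counting teeth.* Let $Y=\sum_fy_f$ and $Z=\sum_fz_f$. There are $5Y+4Z$ teeth. By (3), there are $Y$ transient items of size $1$ and $2Y+2Z$ longer ones. A longer item lies within one comb and has size at most $4M+2$. Three consecutive teeth span more cells than that, so the item covers at most two teeth.

All teeth must be covered. Hence each is covered exactly once, each unit item covers a tooth, and each longer item covers two consecutive teeth.

*Weighing teeth.* Give a transient item of size $1$ the weight $\rho$, and one of size $k+2$ the weight $k$. The weight of an item is at least the sum of the radii of its teeth.

Both $\mathbb A_f$ and $\mathbb B_f$ contribute weight $2\rho+2p_f+q_f$. Both $\mathbb A'_f$ and $\mathbb B'_f$ contribute $2p_f+2q_f$. By (3), the total weight equals the sum of all radii, so every one of these inequalities is an equality. Thus each unit item covers an end tooth of a comb, and each longer item occupies exactly one block and its two adjacent teeth.

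*Identifying the coverings.* Every comb has an odd number of teeth, so it contains a unit item. There are $Y$ combs and $Y$ unit items, so each contains exactly one. It therefore has its left or right covering.

A right-covered $f$-comb of order $\ell$ contains one transient item of size $\rho+p_f+2$ and $2\ell+1$ of size $p_f+q_f+2$. No other comb contains transient items of these sizes. The history has $\beta_f$ items of the first size and $\beta_f+2\beta'_f$ of the second. Hence there are $\beta_f$ right-covered $f$-combs, and their orders sum to $\beta'_f$.

Now (2) and (3) imply that $S_u(\vec y,\vec z)$ fails or that some $f$-comb has order different from $y_f$. So $w$ is not a solution. ∎

**Theorem 4 (Undecidability).** *There is a fixed regular assertion $Q_*$ such that validity of $[\mathsf{emp}]\ \mathbb C\ [\mathit{ok}:Q_*]$, for allocation programs $\mathbb C$, is $\Pi^0_1$-complete. Hardness holds for simple programs over a fixed finite set of block sizes.*

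*Proof.* Take $Q_*=Q_{R_*}$. By Lemmas 2 and 6, the triple for $\mathbb C_u$ is valid if and only if $u\notin U$. For the upper bound, Theorem 1 and (V1) decide membership of a given layout in $L(\mathbb C)$, so counterexamples can be enumerated. ∎

**Corollary 1.** *Suppose a finitary assertion language expresses $Q_*$, and a formula for $\mathrm{WPO}[\![\mathsf{emp},\mathbb C,\mathit{ok}]\!]$ in it can be computed from every simple program $\mathbb C$. Then its entailment relation over exact states is not recursively enumerable.*

## 5 Related Work

### 5.1 Separation Logic with arrays and negative cells

Negative cells come from Raad et al. [23], and the block model from Holík et al. [11]. The closest work is that of Lee and Nakazawa, who construct weakest postconditions as infinite disjunctions, first for single cells [14] and then for arrays [15]. Their completeness arguments leave the entailment from a postcondition to the weakest postcondition to an oracle. Theorems 3 and 4 concern this entailment. Proposition 1 shows that their two settings differ in decidability even for programs without pointer arithmetic.

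Brotherston, Gorogiannis and Kanovich [3] and Kimura and Tatsuta [13] decide entailments between finite symbolic heaps with arrays, under restrictions on quantifiers. Their models have neither blocks nor negative cells. Counter systems also arise from list programs [2], where the counters measure structures that the program traverses. An allocation program has no such structure. Its counters appear only when the final heap is inspected.

### 5.2 Storage allocation and counter systems

A placement of one fixed history is a solution of the classical dynamic storage allocation problem [6, Problem SR2]. Heap layout manipulation [10] searches for a sequence of requests that gives a desired layout under a concrete allocator. We consider a regular set of histories under the nondeterministic allocator of ISL, and we also observe the freed cells.

Counting the unfinished parts of a structure by their types, as in Lemma 4, is an established method. It connects counter automata with two-variable logics over data words [1] and over structures with an order and further successor relations [4, 19]. Lemmas 3 and 5 are what bring placements within its reach.

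Reductions from Hilbert's tenth problem to inclusion problems are also classical [9], as is proving universality undecidable by accepting every faulty encoding. The new ingredient in Section 4.3 is the comb, which lets a program that cannot inspect memory measure one region of it.

## 6 Conclusions and Future Work

Negative arrays retain enough of the order of allocations and deallocations to express Petri net reachability. For allocation programs, finite automata that count can extract nothing beyond this. With regular assertions, Hoare triples for these programs remain decidable, while ISL triples do not. Corollary 1 limits what any finitary replacement for the infinite disjunctions of [15] can achieve.

Our upper bounds assume constant block sizes and no loads, stores, copies or comparisons of pointers. We do not know how far they extend to sizes given by variables. We also leave open the complexity of the problem in Theorem 3, and whether $L(\mathbb C_1)=L(\mathbb C_2)$ is decidable for two allocation programs.

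## Appendix A: Proof of Lemma 3

Put $\kappa=K+2$. An interval $J$ of length at most $K$ meets at most $\kappa$ essential items. Indeed, at most $K$ of them have their private cell in $J$. If two had their private cells to the left of $J$, one would contain the private cell of the other. The same holds on the right.

We never move permanent or essential items, and these cover all touched cells. We move spare items only within the touched cells. Hence the layout is preserved.

We proceed in rounds $k=K,K-1,\dots,1$, declaring spare items *settled* as we go. Before round $k$ we have a placement in which the settled items cover at most $z$ cells and every unsettled spare item has size at most $k$. Initially $z=0$. For round $k$, set
$$n=2(z+2\kappa r+2r+1).$$
Let $\Pi$ be the set of intervals occupied by unsettled spare items of size $k$. If $|\Pi|\le2Kn$, settle these items where they are and end the round. Otherwise continue as follows.

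**Choosing slots.** For $J\in\Pi$, let $\delta(J)$ be the latest death of an unsettled spare item with interval $J$. These times are distinct. Let $\Pi_0$ consist of the $2Kn$ intervals with the largest $\delta$, and let $\tau$ be the least value of $\delta$ on $\Pi_0$.

Call an unsettled spare item, of any size, *early* if it dies before $\tau$. An unsettled spare item of size $k$ that is not early has its interval in $\Pi_0$.

Order $\Pi_0$ by left endpoint and take every $2K$-th member. This gives $n$ *slots*, whose left endpoints are at least $2K$ apart. No item meets two slots. A permanent item that meets a slot is born after $\tau$, since the slot is occupied by an item that dies at time $\tau$ or later. So an early item placed in a slot conflicts with no permanent item.

**Setting aside long items.** At most $\kappa n$ essential items meet slots. Call an early item *long* if its lifetime contains the births of more than $n/2$ of them, and *short* otherwise. Each birth lies in the lifetimes of at most $r$ transient items. The number of long items is therefore at most
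$$\frac{\kappa n\cdot r}{n/2}=2\kappa r,$$
independently of $n$.

Discard each slot that meets a settled item, a long item, or a transient item alive at time $\tau$. This discards at most $z+2\kappa r+r$ slots. If an unsettled spare item is not early but its lifetime meets that of an early item, then it is alive at $\tau$. Hence a short item placed in a remaining slot can conflict only with essential items and other short items.

**Moving short items.** Remove all short items and reinsert them in order of birth. Consider the turn of an item $i$. An essential or already reinserted item whose lifetime meets that of $i$ is of one of two kinds.

- It is alive at the birth of $i$. There are at most $r$ such items.
- It is essential and is born during the lifetime of $i$. At most $n/2$ such items meet slots.

Each blocks at most one slot. The number of discarded or blocked slots is thus at most
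$$(z+2\kappa r+r)+r+n/2=n-1.$$
Put $i$ at the left end of an available slot. It fits because its size is at most $k$.

Now settle all early items and all spare items of size $k$. Each newly settled item is long or lies within a member of $\Pi_0$.

In either case, the round increases $z$ by at most $K(2Kn+2\kappa r)$, which is $O(K^2(z+Kr))$. After $K$ rounds all spare items are settled, and they cover at most $r\,(2K)^{O(K)}$ cells. ∎

## Appendix B: Proof of Lemma 5

### B.1 From a plan to a placement

Take an $N$-plan for $w$, a schedule, and an accepting computation of $\mathcal M_N$ on its trace. The computation supplies a history. Its permanent items correspond to the $\mathsf{keep}$ events, and so to the permanent pieces.

For each variable $x$, the $\mathsf{open}$ and $\mathsf{close}$ events on $x$ alternate in the trace. Every piece opens before it closes. By induction on $j$, the $j$-th $\mathsf{open}$ and the $j$-th $\mathsf{close}$ on $x$ therefore belong to the same piece. So the essential items correspond to the transient pieces, with matching births and deaths.

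Give these items the intervals of their pieces. Give a spare item with name set $Y$ the cells $\nu(Y)$, which form an interval of touched cells of the right size.

If two items intersect and neither is spare, their lifetimes are disjoint by (b). If one is spare, a common cell has a name. Their name sets then intersect, so the monitor has checked that their lifetimes are disjoint. We thus have a placement, and it produces $w$ by (a).

### B.2 From a placement to a plan

Let $w\in L(\mathbb C)$. By Lemma 3, take a placement producing $w$ whose spare items cover at most $\zeta$ cells. Number these cells from left to right, skipping one number at each gap. This defines $N\subseteq\{1,\dots,2\zeta\}$ and $\nu$. Every spare item has consecutive names.

**Groups.** Let $E_1,\dots,E_m$ be the essential items, with private cells $c_1<\dots<c_m$. Each $E_i$ is an interval that contains $c_i$ and no other $c_j$. So it can intersect no essential item other than its *neighbours* $E_{i-1}$ and $E_{i+1}$. A permanent item contains no $c_j$. It therefore meets at most two essential items, and if it meets two, they are neighbours.

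The pieces are the essential and permanent items. Put $E_i$ in $G_{c_i}$. If a permanent item meets some essential item, put it in the group of the one among these that dies last. Otherwise put it in the group of its own first cell. The bounds in Definition 6 and condition (a) hold.

**Processes.** Every event has a time in the history. We give the markers distinct non-integer times.

For each $i<m$, consider the rendezvous between the cells $c_i$ and $c_{i+1}$. Put all of them just after the earlier of the deaths of $E_i$ and $E_{i+1}$, before the next command of the history. Order them in the direction from the private cell of the item that dies first towards the other private cell. Give the remaining markers arbitrary times.

Order each process by time. The order of time is then a schedule, and the construction ensures the following.

> If an essential item $E$ dies before its neighbour $E'$ dies, then the $\mathsf{close}$ of $E$ precedes, under $\prec$, every event in the group of $E'$ that happens after the death of $E$.

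**Condition (b).** Suppose two pieces intersect. Their lifetimes are disjoint, so one is an essential item $E$ that dies before the other is born. If they are in the same group, its process orders them as required.

Otherwise the second piece is either a neighbour $E'$ of $E$, or a permanent item assigned to such a neighbour. In both cases $E'$ dies after $E$, so the displayed property applies.

We have obtained an $N$-plan. The monitor accepts the trace of the time order by following the given history and placement, because items alive together have disjoint intervals and hence disjoint name sets. ∎
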